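# Nonmonotone line searches with partial tests for unconstrained multiobjective optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mita, Fukuda and Yamashita proved that multiobjective descent methods have Pareto critical accumulation points if every objective passes a max-type or an average-type nonmonotone test at every iteration. We prove that one objective is enough, and that this objective may change from one iteration to the next. The rule must accept ordinary Armijo steps, and the reference value of an objective must be left unchanged when that objective does not pass. We keep their conditions on the directions and on the memory, and ask only that the objectives be continuously differentiable. We then consider the rules, fixed in advance, that compare the trial point with a bounded number of recent iterates, accept Armijo steps, and never penalize a successful comparison. Such a rule guarantees Pareto criticality if and only if one fixed objective must pass the max-type test from some iteration on. For objectives that are bounded below and have Hölder continuous gradients, the new line searches retain the known order of iteration complexity. On a pair of quadratics with the steepest descent direction, they are faster than the original ones by an arbitrarily large factor.

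**Keywords:** multiobjective optimization, nonmonotone line search, steepest descent method, Pareto criticality, acceptance rule.

## 1 Introduction

In *multiobjective optimization*, one looks for points at which no objective can be improved without making another one worse. Descent methods approach this task without fixing weights in advance. The basic examples are the steepest descent method [9] and the Newton method [8]. Both compute a direction along which all objectives decrease, and then shorten the step until each objective satisfies an Armijo inequality. A single strongly curved objective can therefore force short steps.

*Nonmonotone line searches* replace the current function value in this inequality by a larger reference value. The usual choices are the maximum of recent values [10] and a weighted average of past values [17]. Multiobjective versions were studied in [7, 12, 16]. In particular, Mita, Fukuda and Yamashita [12, Theorem 4.1] treated both choices for a general class of directions, and showed that all accumulation points are Pareto critical. They also proposed to accept a step when only some of the $m$ objectives satisfy the Armijo inequality. They noted that the successful objectives may alternate and prevent convergence. Their hybrid method, the fastest in their experiments, therefore still imposes a nonmonotone test on all $m$ objectives.

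In this work, we determine how much of this test is needed. The objectives are continuously differentiable, and the directions satisfy the conditions of [12]. Our results are as follows.

1. Every accumulation point is Pareto critical if, at each iteration, *at least one* objective passes its test (Theorem 4.1). This objective may change freely. We require that Armijo steps be accepted and that reference values be updated only for objectives that pass. The theorem covers the max-type update with bounded memory and the average-type update with $\eta<1$. It contains Theorems 4.1 and 6.1 of [12], and it does not assume that the objectives are bounded below.

2. For the *comparison rules* of Definition 5.1, which use a sliding window of fixed length, we give a necessary and sufficient condition for the same guarantee (Theorem 5.1). One fixed objective must pass the max-type test at all sufficiently late iterations. Every other comparison rule fails on one and the same smooth problem in one variable. This problem also shows that the selective update in the first result cannot be replaced by any reference value that dominates the current value (Corollary 5.1).

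3. If the objectives are bounded below and have $\nu$-Hölder gradients, an $\varepsilon$-critical point is found in $O(\varepsilon^{-(1+1/\nu)})$ iterations (Theorem 6.1). On a family of quadratic problems with a parameter $L$, the steepest descent versions of the methods of [12] need more than $L/40$ iterations to reach a fixed accuracy, while an instance of our method needs at most $11$ (Proposition 6.1).

The closest later work that we know is that of Pinheiro and Grapiglia [15]. Their framework includes the methods of [7, 12] and allows convex constraints. For Hölder gradients and relaxation terms whose averages tend to zero, they prove complexity bounds and that the criticality measure has lower limit zero. Their test is imposed on every objective, with a reference value no smaller than the current value. For a single composite objective whose smooth part has a locally Lipschitz gradient, Jia and Wang [11] analyze the max-type rule without uniform continuity or bounded iterates. Like them, we use the acceptance inequality to bound the lengths of the steps.

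Other relaxations have also been considered. Chen, Li and Yang [4] test a weighted sum of the objectives, and Cocchi et al. [5] compare the trial point with a list of nondominated points. Bello-Cruz et al. [1] first backtrack on one function, but accept only steps that decrease all objectives. The idea of evaluating only a few objectives per iteration appears in Oliveira and Takahashi [14], with a different direction and Lipschitz gradients. Finally, Theorem 5.1 is modeled on the fact that a voting rule without a veto player admits cycles when there are enough alternatives [2, 13]. To our knowledge, Theorems 4.1 and 5.1 are new.

The paper is organized as follows. Section 2 recalls the setting and the result of [12]. Section 3 presents the line searches, and Section 4 proves their global convergence. Section 5 characterizes the convergent comparison rules. Section 6 contains the complexity bound and the quadratic example, and Section 7 concludes.

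## 2 Preliminaries

We write $[m]:=\{1,\dots,m\}$, and $\#S$ for the cardinality of a set $S$. The norm is Euclidean. Inequalities between vectors or matrices hold entrywise. Statements from [12] are numbered as in its preprint of June 27, 2019.

### 2.1 The multiobjective optimization problem

We consider the problem

$$\min_{x\in\mathbb R^n}\ F(x)=(F_1(x),\dots,F_m(x))^\top, \tag{1}$$

where each $F_i$ is continuously differentiable. A point $x$ is *Pareto critical* if there is no $d$ with $\nabla F_i(x)^\top d<0$ for all $i$. Every Pareto optimal point is Pareto critical.

### 2.2 Multiobjective descent methods

The steepest descent direction $d_{\rm sd}(x)$ is the solution of

$$\min_{d\in\mathbb R^n}\ \max_{i\in[m]}\nabla F_i(x)^\top d+\tfrac12\|d\|^2. \tag{2}$$

We set $\omega(x):=\|d_{\rm sd}(x)\|$. The following facts are standard; see [9] and the optimality conditions in the proof of [12, Proposition 5.1].

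**Lemma 2.1.** *The function $\omega$ is continuous and vanishes exactly at the Pareto critical points. The optimal value of (2) is $-\omega(x)^2/2$. The vector $-d_{\rm sd}(x)$ is the convex combination $\sum_i\lambda_i\nabla F_i(x)$ of least norm, and*

$$\nabla F_i(x)^\top d_{\rm sd}(x)\le-\omega(x)^2\quad\text{for all } i,$$

*with equality if $\lambda_i>0$.*

We study iterations $x^{k+1}=x^k+\alpha_kd^k$ and write $\omega_k:=\omega(x^k)$. By Lemma 2.1, the next condition is equivalent to [12, Assumption 3.1].

**Assumption 2.1.** *There are $\gamma_1,\gamma_2>0$ such that, for all $k$,*

$$\max_{i\in[m]}\nabla F_i(x^k)^\top d^k\le-\gamma_1\omega_k^2,\qquad \|d^k\|\le\gamma_2\omega_k. \tag{3}$$

It holds for $d^k=d_{\rm sd}(x^k)$ with $\gamma_1=\gamma_2=1$. It also holds for the Newton direction if the eigenvalues of the Hessians at the iterates stay in a compact subset of $(0,\infty)$ [12, Proposition 5.2].

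Fix $\delta,\rho\in(0,1)$ and $\mu>0$. In every method below, $\alpha_k$ is the first accepted member of the sequence of *trials* $\mu,\mu\rho,\mu\rho^2,\dots$ The Armijo inequality for objective $i$ is

$$F_i(x^k+\alpha d^k)\le F_i(x^k)+\delta\alpha\nabla F_i(x^k)^\top d^k. \tag{4}$$

A trial that satisfies (4) for all $i$ is an *Armijo step*. If $x^k$ is not critical, all sufficiently small $\alpha>0$ are Armijo steps, by (3) and differentiability.

### 2.3 Nonmonotone line searches

Given a reference vector $C^k$, we say that objective $i$ *passes* if

$$F_i(x^k+\alpha d^k)\le C_i^k+\delta\alpha\nabla F_i(x^k)^\top d^k. \tag{5}$$

The max-type and average-type methods of [12] accept a trial when all objectives pass. The first uses $C_i^k=\max_{0\le j\le\min\{k,M\}}F_i(x^{k-j})$. The second starts from $C^0=F(x^0)$ and $Q_0=1$, and uses

$$Q_{k+1}=\eta Q_k+1,\qquad C^{k+1}=\frac{\eta Q_kC^k+F(x^{k+1})}{Q_{k+1}}.$$

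The *ad hoc* method [12, Algorithm 5] accepts a trial when (4) holds for at least $m_k\in[m]$ objectives. The *hybrid* method [12, Algorithm 6] requires in addition that all objectives pass (5).

**Theorem 2.1.** [12, Theorems 4.1 and 6.1] *Suppose that each $F_i$ is bounded below, that Assumption 2.1 holds, and that $\eta\in[0,1)$. Then every accumulation point of the max-type, average-type and hybrid methods is Pareto critical.*

## 3 Nonmonotone line searches with partial tests

Let $P_k(\alpha)$ be the set of objectives that pass (5). In the following algorithm, the objectives outside a set $W_k\subseteq P_k(\alpha_k)$ keep their old reference values.

---

**Algorithm 1: Nonmonotone line search with partial tests**

1. Choose $x^0\in\mathbb R^n$, parameters $\delta,\rho\in(0,1)$ and $\mu>0$, and $C^0\ge F(x^0)$. Set $k=0$.
2. If $x^k$ is Pareto critical, stop. Otherwise, compute $d^k$ satisfying Assumption 2.1.
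3. Let $\alpha_k$ be the first accepted trial. Any acceptance rule may be used, provided that

   (R1) every Armijo step is accepted;

   (R2) every trial $\alpha$ with $P_k(\alpha)=\emptyset$ is rejected.
4. Set $x^{k+1}=x^k+\alpha_kd^k$, and choose a nonempty set $W_k\subseteq P_k(\alpha_k)$.
5. For $i\in W_k$, choose $C_i^{k+1}\in[F_i(x^{k+1}),C_i^k]$. For $i\notin W_k$, set $C_i^{k+1}=C_i^k$.
6. Increase $k$ by one and go to Step 2.

---

Each sequence $\{C_i^k\}_k$ is nonincreasing. In contrast with Section 2.3, we may have $C_i^k<F_i(x^k)$. An objective that has risen above its reference value cannot pass until it has come down again.

Define $\sigma_k:=\delta\gamma_1\alpha_k\omega_k^2$. From (3), (5) and $\alpha_k\le\mu$, we obtain

$$F_i(x^{k+1})\le C_i^k-\sigma_k\quad\text{for all } i\in W_k, \tag{6}$$

$$\|x^{k+1}-x^k\|^2\le\frac{\mu\gamma_2^2}{\delta\gamma_1}\,\sigma_k. \tag{7}$$

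**Proposition 3.1.** *Algorithm 1 is well defined. Moreover, with $W_{-1}:=[m]$, every Armijo step $\alpha$ at iteration $k$ satisfies $W_{k-1}\subseteq P_k(\alpha)$.*

*Proof.* We use induction on $k$. By Step 1 or Step 5, we have $F_i(x^k)\le C_i^k$ for $i\in W_{k-1}$. For these indices, (4) implies (5). Since $W_{k-1}\ne\emptyset$, conditions (R1) and (R2) are compatible. Step 3 terminates by (R1), and $P_k(\alpha_k)\neq\emptyset$ by (R2). The intervals in Step 5 are nonempty by (6). □

The main instance is the **quorum rule** with parameter $q\in[m]$:

$$\text{accept }\alpha\text{ if and only if }\#P_k(\alpha)\ge q,\qquad\text{and set } W_k=P_k(\alpha_k).$$

It satisfies (R1) by Proposition 3.1, because $\#W_{k-1}\ge q$. Another instance tests a single objective chosen from $W_{k-1}$, and so evaluates only one objective per trial. To either rule one may add the requirement $F(x^k+\alpha d^k)\le F(x^0)$. This preserves (R1), since Armijo steps decrease all objectives.

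Convergence requires that the reference values actually decrease.

**Assumption 3.1.** *There are an integer $N\ge1$ and $\kappa>0$ such that, whenever $i$ belongs to at least $N$ of the sets $W_a,\dots,W_b$,*

$$C_i^{b+1}\le C_i^a-\kappa\min_{a\le k\le b}\sigma_k. \tag{8}$$

The two classical updates take the following form.

**Procedure (Max-type update).** Fix an integer $M\ge0$. Each objective keeps a list of $M+1$ numbers, and $C_i^k$ is the largest of them. The initial list contains $F_i(x^0)$, and by default consists of $M+1$ copies of it. If $i\in W_k$, the oldest entry is replaced by $F_i(x^{k+1})$.

**Procedure (Average-type update).** Fix $\eta\in[0,1)$, and set $C_i^0=F_i(x^0)$ and $Q_i^0=1$. If $i\in W_k$, set

$$Q_i^{k+1}=\eta Q_i^k+1,\qquad C_i^{k+1}=C_i^k-\frac{C_i^k-F_i(x^{k+1})}{Q_i^{k+1}}.$$

Otherwise, leave both numbers unchanged.

**Lemma 3.1.** *Both updates comply with Step 5 and satisfy Assumption 3.1. We can take $(N,\kappa)=(M+1,1)$ for the max-type update, and $(N,\kappa)=(1,1-\eta)$ for the average-type update.*

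*Proof.* In the max-type update, an entry inserted at iteration $k$ is at most $C_i^k-\sigma_k$ by (6). Hence $F_i(x^{k+1})\le C_i^{k+1}\le C_i^k$ for $i\in W_k$. If there are at least $M+1$ insertions during iterations $a,\dots,b$, the whole list is renewed. All its entries are then at most $C_i^a-\min_{a\le k\le b}\sigma_k$.

In the average-type update, induction gives $1\le Q_i^k\le1/(1-\eta)$. Thus (6) yields

$$F_i(x^{k+1})\le C_i^{k+1}\le C_i^k-(1-\eta)\sigma_k\quad\text{for } i\in W_k,$$

which implies (8). □

With these updates, the quorum rule with $q=m$ gives exactly the max-type and average-type methods of [12]. The hybrid method is another instance with $W_k=[m]$. With $M=0$, the quorum rule is the ad hoc method with $m_k=q$, except that each objective is compared with its value after its last successful test.

## 4 Global convergence

Throughout this section, $\{x^k\}$ is an infinite sequence generated by Algorithm 1, and Assumption 2.1 holds.

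The classical argument for the max-type rule [10, 12] shows that the steps preceding the largest value in the window are short. It then carries that value from each iterate to its neighbor. This is not available here, because other objectives may move the iterate a long way between two successful tests of a given one. Instead, we follow the sequence backward from a noncritical accumulation point, and show that it keeps meeting noncritical accumulation points.

**Lemma 4.1.** *If a subsequence $\{x^k\}_{k\in K}$ converges to a noncritical point $z$, then $\liminf_{k\in K}\sigma_k>0$.*

*Proof.* For large $k\in K$, we have $\omega(z)/2\le\omega_k\le2\omega(z)$, so the directions $d^k$ are bounded on $K$. The gradients are uniformly continuous on compact sets. Hence there is $\bar\alpha\in(0,\mu]$ such that

$$\|\nabla F_i(x^k+td^k)-\nabla F_i(x^k)\|\le\frac{(1-\delta)\gamma_1}{\gamma_2}\,\omega_k$$

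for all $i$, all $t\in[0,\bar\alpha]$ and all large $k\in K$. For $\alpha\in(0,\bar\alpha]$, the mean value theorem and (3) give

$$F_i(x^k+\alpha d^k)-F_i(x^k)-\alpha\nabla F_i(x^k)^\top d^k\le(1-\delta)\gamma_1\alpha\omega_k^2\le-(1-\delta)\alpha\nabla F_i(x^k)^\top d^k.$$

Thus $\alpha$ is an Armijo step. By (R1), we get $\alpha_k\ge\rho\bar\alpha$, and so $\sigma_k\ge\delta\gamma_1\rho\bar\alpha\,\omega(z)^2/4$. □

Let $I$ be the set of indices $i$ for which the nonincreasing sequence $\{C_i^k\}_k$ has a finite limit.

**Lemma 4.2.** *If a subsequence $\{x^k\}_{k\in K}$ converges to a noncritical point $z$, then there is an infinite set $K'\subseteq K$ such that $\{x^{k-1}\}_{k\in K'}$ converges to a noncritical point and $W_{k-1}\subseteq I$ for all $k\in K'$.*

*Proof.* The vectors $F(x^k)$, $k\in K$, are bounded. For $k\in K$ with $k\ge1$ and $i\in W_{k-1}$, inequality (6) gives

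$$0\le\sigma_{k-1}\le C_i^{k-1}-F_i(x^k)\le C_i^0-F_i(x^k). \tag{9}$$

If $i\notin I$, then $C_i^k\to-\infty$, so (9) fails for large $k\in K$. Therefore $W_{k-1}\subseteq I$ for large $k\in K$.

Since $W_{k-1}$ is nonempty, (9) also shows that $\sigma_{k-1}$ is bounded on $K$. By (7), so is $x^{k-1}$. Choose an infinite set $K'\subseteq K$ on which $W_{k-1}\subseteq I$ and $x^{k-1}$ converges, say to $y$. If $y$ were critical, then

$$\|x^k-x^{k-1}\|\le\mu\gamma_2\,\omega_{k-1}\to0\quad\text{along } K'.$$

This would give $y=z$, which is impossible because $z$ is not critical. □

We can now prove the main result.

**Theorem 4.1.** *Let $F$ be continuously differentiable, and suppose that Assumptions 2.1 and 3.1 hold. Then every accumulation point of the sequence generated by Algorithm 1 is Pareto critical. In particular, under Assumption 2.1, this holds for the quorum rule with any $q\in[m]$, using the max-type update with any $M$ or the average-type update with any $\eta\in[0,1)$.*

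*Proof.* Suppose that some accumulation point is not critical, and let $T:=m(N-1)+1$. Apply Lemma 4.2 successively $T$ times, each time to the shifted subsequence obtained before. We get an infinite set $K$ such that, for each $t=1,\dots,T$, the sequence $\{x^{k-t}\}_{k\in K}$ converges to a noncritical point and $W_{k-t}\subseteq I$ for all $k\in K$. By Lemma 4.1, there is $\sigma>0$ such that

$$\sigma_{k-t}\ge\sigma\quad\text{for } t=1,\dots,T\text{ and all large } k\in K.$$

Fix such a $k$. The $T$ sets $W_{k-T},\dots,W_{k-1}$ are nonempty, and $T>m(N-1)$. Hence some index belongs to at least $N$ of them, and this index lies in $I$. By (8),

$$\max_{i\in I}\,\bigl(C_i^{k-T}-C_i^k\bigr)\ge\kappa\sigma\quad\text{for all large } k\in K.$$

The left-hand side tends to zero by the definition of $I$, which is a contradiction. The last assertion follows from Lemma 3.1. □

**Remark 4.1.** Theorem 4.1 contains Theorem 2.1 and removes its lower bound on the objectives. The proof of [12, Lemma 4.2] infers $F_i(u^k)-F_i(v^k)\to0$ from $u^k-v^k\to0$. For unbounded iterates, this inference needs uniform continuity. The proof above avoids that step.

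**Remark 4.2.** Apart from (3), we used only that $\omega$ is continuous and vanishes exactly at the critical points. Consider problem (1) on a closed convex set $\Omega$, and define $\omega$ by restricting (2) to $d\in\Omega-x$. Both properties remain true [15, Lemma 2.5]. Hence Theorem 4.1 also holds for this constrained problem, provided that $x^0\in\Omega$, $\mu\le1$ and $d^k\in\Omega-x^k$.

## 5 A necessary and sufficient condition for sliding windows

We now ask which partial tests are valid when, as in [12], the memory of every objective advances at every iteration. Fix $M\ge0$, and put $x^j:=x^0$ for $j<0$. For a trial $\alpha$, let $B^k(\alpha)$ be the zero-one matrix with rows $i\in[m]$ and columns $j=0,\dots,M$ whose entry $(i,j)$ is $1$ exactly when

$$F_i(x^k+\alpha d^k)\le F_i(x^{k-j})+\delta\alpha\nabla F_i(x^k)^\top d^k.$$

**Definition 5.1.** *A* comparison rule *is a sequence $\{\mathcal A_k\}$ of sets of zero-one matrices of this size, fixed in advance, such that:*

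*(i) $\mathcal A_k$ contains every matrix whose column $0$ consists of ones;*

*(ii) if $B\in\mathcal A_k$ and $B'\ge B$ is a zero-one matrix, then $B'\in\mathcal A_k$.*

*The rule accepts $\alpha$ at iteration $k$ if and only if $B^k(\alpha)\in\mathcal A_k$. Objective $i$ is* exempt *at iteration $k$ if some matrix in $\mathcal A_k$ has a zero $i$th row.*

The max-type method accepts the matrices without a zero row. The ad hoc method accepts those with at least $m_k$ ones in column $0$. Any prescribed schedule of objectives to be tested is also a comparison rule. If objective $i$ is not exempt at iteration $k$, then every accepted trial satisfies the max-type inequality for $F_i$.

We first construct one problem on which arbitrarily rare exemptions destroy convergence. For $j\ge1$, let $r(j)\in[m]$ be congruent to $j$ modulo $m$.

**Proposition 5.1.** *Given $m$, $\mu$ and $\delta$, there is a $C^\infty$ map $\hat F\colon\mathbb R\to\mathbb R^m$, with $\hat F_i(x)=x^2$ for large $|x|$, that has the following property. For any integers $k_1\ge1$ and $k_{j+1}\ge k_j+2$, there is a starting point for which the sequence $x^{k+1}=x^k+\mu d_{\rm sd}(x^k)$ satisfies:*

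*(a) it is bounded, contains no critical point, and has a noncritical accumulation point;*

*(b) inequality (4) holds with $\alpha=\mu$ for every pair $(i,k)$ other than the pairs $(r(j),k_j)$.*

*Proof.* For $r\in[m]$, put

$$c_r:=3r,\qquad U_r:=[c_r,c_r+1],\qquad J_r:=[c_r+\tfrac32,c_r+2],$$

and let $c_{m+1}:=c_1$ and $U_{m+1}:=U_1$. List these disjoint intervals as $D_{2r-1}:=U_r$ and $D_{2r}:=J_r$, with the indices of $D$ read modulo $2m$. On their union $D$, define

$$\tau(c_r+u):=\begin{cases}c_r+2u,&u\in[0,1],\\ c_{r+1}+2u-3,&u\in[\tfrac32,2].\end{cases}$$

Then

$$\tau(U_r)\supseteq U_r\cup J_r,\qquad\tau(J_r)=U_{r+1}. \tag{10}$$

The only fixed points of $\tau$ are the points $c_r$.

On each interval, let $h$ be a quadratic polynomial with $h'(x)=x-\tau(x)$. On $U_r$ we take $h(c_r+u)=-u^2/2$. Set

$$\Lambda:=2\max_D|h|+\max_D|h'|^2.$$

Let $\ell_i(p)\in\{0,\dots,2m-1\}$ be congruent to $2i-p$ modulo $2m$, and define

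$$\hat F_i(x):=\frac{h(x)+\Lambda\,\ell_i(p)}{\mu}\quad\text{for } x\in D_p.$$

The intervals are compact and disjoint. Using cutoff functions, we can therefore extend $\hat F_i$ to a $C^\infty$ function that equals $x^2$ for large $|x|$.

On $D$, all objectives have the same derivative $h'/\mu$. Hence $x+\mu d_{\rm sd}(x)=\tau(x)$, and the only critical points in $D$ are the $c_r$. Inequality (4) with $\alpha=\mu$ becomes

$$\mu\bigl(\hat F_i(\tau(x))-\hat F_i(x)\bigr)\le-\delta h'(x)^2. \tag{11}$$

If $x=c_r+u$ and $\tau(x)$ both lie in $U_r$, the left-hand side equals $-\frac32u^2$. So (11) holds for all $i$. If $x\in D_p$, $\tau(x)\in D_{p+1}$ and $D_p\neq J_i$, then $\ell_i(p+1)=\ell_i(p)-1$. The left-hand side is then at most

$$2\max_D|h|-\Lambda=-\max_D|h'|^2,$$

and (11) holds again.

Put $k_0:=-1$, and prescribe the intervals

$$E_k:=U_{r(j)}\quad\text{for } k_{j-1}<k<k_j,\qquad E_{k_j}:=J_{r(j)}\qquad(j\ge1).$$

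By (10), we have $\tau(E_k)\supseteq E_{k+1}$. So, for each $l$, the set of points whose iterates of orders $0,\dots,l$ lie in $E_0,\dots,E_l$ is nonempty and compact. These sets are nested. Any $x^0$ in their intersection satisfies $x^k\in E_k$ for all $k$.

The two cases considered above now give (b). No iterate equals a point $c_r$, since the sequence is not eventually constant. Finally, the sequence stays in $D$ and visits $J_1$ infinitely often. This compact interval contains no critical point, so (a) holds. □

**Theorem 5.1.** *Fix $m$, $M$, $\delta$, $\rho$, $\mu$ and a comparison rule. The following statements are equivalent.*

*(a) For every $n$, every continuously differentiable $F\colon\mathbb R^n\to\mathbb R^m$, every starting point and all directions satisfying Assumption 2.1, every accumulation point of the iterates is Pareto critical.*

*(b) For the map $\hat F$ of Proposition 5.1, the steepest descent direction and every starting point, every accumulation point of the iterates is Pareto critical.*

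*(c) Some objective is exempt at only finitely many iterations.*

*Proof.* Clearly, (a) implies (b).

Suppose that (c) fails. Then we can choose $k_1\ge M+1$ and $k_{j+1}\ge k_j+M+2$ so that objective $r(j)$ is exempt at iteration $k_j$. Take the corresponding sequence from Proposition 5.1. We claim that the rule accepts the first trial $\mu$ at each of its iterations.

If $k$ is none of the $k_j$, this follows from Definition 5.1(i). If $k=k_j$, the preceding $M$ steps are Armijo steps, so

$$\hat F(x^k)\le\hat F(x^{k-l})\quad\text{for } l=0,\dots,M.$$

Every objective other than $r(j)$ satisfies (4) at iteration $k$. Hence all rows of $B^k(\mu)$ other than row $r(j)$ consist of ones. It follows that $B^k(\mu)$ dominates every matrix whose row $r(j)$ is zero. One such matrix lies in $\mathcal A_k$, so $B^k(\mu)\in\mathcal A_k$ by Definition 5.1(ii). The rule therefore generates this sequence, and (b) fails.

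Finally, suppose that objective $r$ is not exempt at any iteration $k\ge\bar k$. For these $k$, set

$$W_k:=\{r\},\qquad C_r^k:=\max_{0\le j\le M}F_r(x^{k-j}),\qquad C_i^k:=F_i(x^{\bar k})\quad(i\ne r).$$

Every accepted trial $\alpha$ has $r\in P_k(\alpha)$, so (R2) holds. Condition (R1) is Definition 5.1(i). Thus $\{x^k\}_{k\ge\bar k}$ is a run of Algorithm 1 with the max-type update, where the initial list of objective $r$ is $F_r(x^{\bar k-M}),\dots,F_r(x^{\bar k})$. Theorem 4.1 gives (a). □

In particular, for a prescribed sequence $\{m_k\}$, the ad hoc method has property (a) if and only if $m_k=m$ for all large $k$. The next result shows that neither larger reference values nor occasional restarts can replace the selective update of Algorithm 1.

**Corollary 5.1.** *Let $m\ge2$, and use the steepest descent direction on $\hat F$. For each of the following methods, some starting point produces a noncritical accumulation point.*

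*(a) A trial is accepted when at least $m_k$ objectives pass (5). Here $\{m_k\}$ is prescribed, $m_k<m$ infinitely often, and the reference vectors are chosen in any way such that $C^k\ge F(x^k)$.*

*(b) The quorum rule is used with $q<m$ and either update of Section 3, but the update is reinitialized at the current point at infinitely many prescribed iterations.*

*Proof.* For (a), apply Proposition 5.1 with indices $k_j$ such that $m_{k_j}<m$. Since (4) implies (5), the trial $\mu$ is always accepted.

For (b), choose the $k_j$ so that each range $k_{j-1}<k\le k_j$ contains a reinitialization. At iterations other than the $k_j$, the trial $\mu$ is an Armijo step and is accepted. After the reinitialization, all objectives pass at every iteration before $k_j$, so $F(x^{k_j})\le C^{k_j}$. Hence at least $m-1\ge q$ objectives pass at iteration $k_j$, and $\mu$ is accepted there too. □

## 6 Complexity and an example

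We first show that Algorithm 1 has the order of complexity obtained in [15] for tests on all objectives. The proof adapts two devices from the scalar max-type theory: counting iterations in blocks [3], and bounding the growth of the gradient from one iterate to the next [6].

**Theorem 6.1.** *Suppose that Assumptions 2.1 and 3.1 hold for Algorithm 1, that $\#W_k\ge q\ge1$ for all $k$, and that each $F_i$ is bounded below. Suppose also that, for some $H>0$ and $\nu\in(0,1]$,*

$$\|\nabla F_i(x)-\nabla F_i(y)\|\le H\|x-y\|^\nu\quad\text{for all } i,\ x,\ y.$$

*Define $\Delta:=\sum_i(C_i^0-\inf F_i)$ and*

$$c:=\rho\left(\frac{(1-\delta)\gamma_1}{H\gamma_2^{1+\nu}}\right)^{1/\nu},\qquad s(\varepsilon):=\delta\gamma_1\min\{\mu\varepsilon^2,\ c\,\varepsilon^{1+1/\nu}\}.$$

*(a) If $\omega_k\ge\varepsilon>0$ for $k=0,\dots,\bar k-1$, then*

$$\bar k\le\frac Nq\left(m+\frac{\Delta}{\kappa\,s(\varepsilon)}\right).$$

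*(b) If $\nu=1$ and the sequence is infinite, then $\sum_k\omega_k^2<\infty$, and $\{F_i(x^k)\}_k$ converges for every $i$, including the objectives that are never tested.*

*Proof.* By the mean value theorem and (3),

$$F_i(x^k+\alpha d^k)\le F_i(x^k)+\alpha\nabla F_i(x^k)^\top d^k+H(\alpha\gamma_2\omega_k)^{1+\nu}. \tag{12}$$

So $\alpha$ is an Armijo step whenever the last term is at most $(1-\delta)\gamma_1\alpha\omega_k^2$. By (R1), we get $\alpha_k\ge\min\{\mu,\ c\,\omega_k^{(1-\nu)/\nu}\}$, and hence $\sigma_k\ge s(\omega_k)$. Also, $C_i^k\ge\inf F_i$ by Steps 1 and 5.

(a) Let $n_i$ be the number of iterations $k<\bar k$ with $i\in W_k$. There are $\lfloor n_i/N\rfloor$ disjoint ranges of these $\bar k$ iterations, each containing $N$ such indices. Applying (8) to each range gives

$$\lfloor n_i/N\rfloor\,\kappa\,s(\varepsilon)\le C_i^0-\inf F_i.$$

The bound follows by summing over $i$, since $q\bar k\le\sum_in_i$.

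(b) By Lemma 2.1, $\omega$ is a minimum of $H$-Lipschitz functions. Therefore $\omega_{k+1}\le\beta\omega_k$, where $\beta:=1+H\mu\gamma_2$. Let $T:=m(N-1)+1$ and $V_k:=\sum_iC_i^k$. For $k\ge T-1$ and $k-T+1\le j\le k$, we have

$$\sigma_j\ge s(1)\,\omega_j^2\ge s(1)\,\beta^{-2(T-1)}\omega_k^2.$$

Some index belongs to at least $N$ of the sets $W_{k-T+1},\dots,W_k$. So (8) gives

$$\kappa\,s(1)\,\beta^{-2(T-1)}\omega_k^2\le V_{k-T+1}-V_{k+1}.$$

The sum over $k$ of the right-hand sides is at most $T\Delta$. Thus $\sum_k\omega_k^2<\infty$.

By (12), the sequence $F_i(x^k)-H\mu^2\gamma_2^2\sum_{j<k}\omega_j^2$ is nonincreasing. It is also bounded below, so it converges, and then so does $F_i(x^k)$. □

The methods of Theorem 2.1 satisfy $F(x^k)\le C^k\le F(x^0)$ for all $k$. The next example shows that this property alone can make steepest descent slow, whatever the memory and the stepsizes.

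**Proposition 6.1.** *Let $L\ge1$, $e:=(1,0)^\top$, $x^0:=(\frac12,\frac14)^\top$, and*

$$F_1(x):=\tfrac12\|x\|^2,\qquad F_2(x):=\tfrac L2\|x-e\|^2.$$

*Take $d^k=d_{\rm sd}(x^k)$.*

*(a) For any positive stepsizes such that $F(x^k)\le F(x^0)$ for all $k$, we have $\omega_k>1/6$ whenever $k\le L/40$.*

*(b) The quorum rule with $q=1$, $\mu=1$, $\delta\le1/2$ and either update of Section 3 satisfies $\sum_k\omega_k^2\le5/16$. In particular, $\omega_k\le1/6$ for some $k\le11$.*

*Proof.* (a) Let $a_k:=\|x^k\|^2$ and $b_k:=\|x^k-e\|^2$. Both are at most $a_0=b_0=5/16$. Thus

$$\nabla F_1(x^k)^\top\nabla F_2(x^k)=\tfrac L2(a_k+b_k-1)<0,$$

and neither gradient is the convex combination of least norm. By Lemma 2.1, we have $\nabla F_i(x^k)^\top d^k=-\omega_k^2$ for $i=1,2$.

Fix $k\le L/40$, and put $S_p:=\sum_{j<k}\alpha_j^p\omega_j^2$ for $p=0,1,2$. Expanding the squares gives

$$a_k=\tfrac5{16}-2S_1+S_2,\qquad b_k=\tfrac5{16}-\tfrac2LS_1+S_2.$$

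Since $b_k\le5/16$, we have $S_2\le2S_1/L$. The Cauchy–Schwarz inequality gives $S_1^2\le S_0S_2$, and hence $S_1\le2S_0/L$. Moreover, $\omega_j^2\le\|\nabla F_1(x^j)\|^2\le5/16$. Therefore

$$S_1\le\frac{5k}{8L}\le\frac1{64},$$

and $a_k,b_k\in[9/32,10/32]$. The second coordinate $v$ of $x^k$ then satisfies

$$v^2=\frac{a_k+b_k}2-\frac14-\frac{(a_k-b_k)^2}4\ge\frac1{32}-\frac1{4096}>\frac1{36}.$$

Every convex combination of the two gradients has second coordinate $(\lambda_1+L\lambda_2)v$. So $\omega_k\ge|v|>1/6$.

(b) Since $\omega_k^2\le-\nabla F_1(x^k)^\top d^k$, we have

$$F_1(x^k+d^k)=F_1(x^k)+\nabla F_1(x^k)^\top d^k+\tfrac12\omega_k^2\le F_1(x^k)+\tfrac12\nabla F_1(x^k)^\top d^k.$$

By induction, $F_1(x^k)\le C_1^k$, $\alpha_k=1$ and $1\in W_k$ at every iteration. Each step reduces $F_1$ by at least $\omega_k^2/2$. Hence $\sum_k\omega_k^2\le2F_1(x^0)=5/16$. The last assertion follows because $12/36>5/16$. □

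For large $L$, the gain in (b) is obtained by letting $F_2$ rise above its initial value. If the iterates must dominate the starting point, the safeguard described in Section 3 can be added. Theorems 4.1 and 6.1 still apply in that case, but so does the lower bound in (a).

## 7 Conclusion

Under the conditions of [12] on the directions and the memory, Pareto criticality of the accumulation points does not require a test on every objective. One successful objective per iteration suffices, provided that Armijo steps are accepted and the objectives that fail keep their reference values. Among comparison rules with a sliding window, the guarantee holds exactly when one fixed objective must eventually always pass the max-type test.

We have not proved convergence of the whole sequence of iterates, and we report no numerical experiments. The effect of the quorum $q$ on the quality of the computed Pareto frontiers remains to be studied.
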